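\documentclass[3p]{elsarticle}
\biboptions{authoryear}
\usepackage{amsmath,amssymb}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}

\title{A note on the range of increasing shrinkage in the multiplicative gamma process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multiplicative gamma process is known to give increasing mass to infinitesimal neighborhoods of zero. This note shows that a single fixed neighborhood works for all the columns if and only if the shape $a_2$ is at least $1.4616\ldots$, the minimizer of the gamma function. The largest neighborhood for each pair of consecutive columns is monotone in both hyperparameters, and is located by explicit bounds and by an asymptotically exact formula. For the factor loadings, the order can be reversed on every neighborhood of zero, and the hyperparameters for which this happens are characterized.
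\end{abstract}

\begin{keyword}
Log-concavity \sep Multiplicative gamma process \sep Shrinkage prior \sep Stochastic order.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Many Bayesian models for high-dimensional data include more components than the data need, and leave it to the prior to suppress the redundant ones. When the components are ordered, the prior should put more mass near zero for each component than for the previous one. The multiplicative gamma process of \citet{bha} was designed for this purpose in factor analysis, and is now used in a wide range of factorization models.

Whether this prior has the intended property depends on its two shape hyperparameters. \citet{dur} showed that the column variances need not be stochastically ordered, but that consecutive variances are correctly ordered in the limit of vanishing neighborhoods of zero. The size of these neighborhoods was explored by simulation, for five columns and six hyperparameter settings. Later work has mainly developed other priors, which have increasing shrinkage by construction \citep{leg,sch,fru,liu}. For the original prior, it has remained unclear how large the neighborhoods are, whether they persist as the number of columns grows, and whether the order carries over from the variances to the loadings.

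This note answers the three questions for all values of the hyperparameters. Theorems \ref{cross}--\ref{bounds} describe and locate the largest neighborhood for each pair of consecutive columns. The main result, Theorem \ref{main}, gives a necessary and sufficient condition for one neighborhood to serve infinitely many columns, together with an explicit such neighborhood. Proposition \ref{load} treats the loadings.

\section{The multiplicative gamma process and earlier results}
\label{sec2}

Consider a factor model with covariance matrix $\Omega=\Lambda\Lambda^{\mathrm T}+\Sigma$, where $\Sigma$ is diagonal and $\Lambda$ has $p$ rows and possibly infinitely many columns. In terms of the column variances $\theta_h$, the prior of \citet{bha} for the entries of $\Lambda$ is
\begin{equation}
\lambda_{jh}\mid\phi_{jh},\theta_h\sim \mathrm N(0,\theta_h/\phi_{jh}),\qquad \theta_h=\prod_{l=1}^h\vartheta_l,\qquad j=1,\ldots,p,\quad h\ge1,
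\label{prior}
\end{equation}
with independent $\phi_{jh}\sim\mbox{Ga}(\upsilon/2,\upsilon/2)$, $\vartheta_1\sim\mbox{Inv-Ga}(a_1,1)$ and $\vartheta_l\sim\mbox{Inv-Ga}(a_2,1)$ for $l\ge2$.

The proof of Lemma 1 of \citet{dur} shows that the $\theta_h$ are not stochastically decreasing when $a_1\ge a_2$. Lemma 2 of that paper states that
\begin{equation}
\lim_{\theta\to0^+}\pr(\theta_{h+1}\le\theta)/\pr(\theta_h\le\theta)\ge1
\label{old}
\end{equation}
for all $a_1,a_2>0$ and each fixed $h$. The global order can be settled with known tools. Since $1/\theta_2$ is a scale mixture of $\mbox{Ga}(a_1,1)$ distributions, Example 4 of \citet{yu}, which follows a line of work started by \citet{sha}, shows that $\theta_2$ is stochastically smaller than $\theta_1$ exactly when $\E(\vartheta_2^{a_1})\le1$, that is, when
\begin{equation}
a_2>a_1\quad\mbox{and}\quad\Gamma(a_2-a_1)\le\Gamma(a_2).
\label{global}
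\end{equation}
Multiplication by independent factors extends this order to the whole sequence. Criterion \eqref{global} is recovered below and is not claimed as new. The focus here is on the local order \eqref{old}, which is what remains when \eqref{global} fails.

To treat variances and loadings together, let
\[
F_h(\theta)=\pr(V\theta_h\le\theta),
\]
where the local scale $V>0$ is independent of the $\vartheta_l$ and its law does not depend on $(a_1,a_2)$. Throughout, either $V=1$ or $\log V$ has a log-concave density. The choice $V=1$ gives the column variances, while a squared Student variable gives the squared loadings. The tails of $V$ are described by
\[
\alpha=\sup\{s:\E(V^s)<\infty\},\qquad \beta=\sup\{s:\E(V^{-s})<\infty\}.
\]
Both belong to $(0,\infty]$, and both are infinite when $V=1$.

Let $\psi=\Gamma'/\Gamma$, and let $a_0=1.4616\ldots$ be its positive zero. For $a_2\ne a_0$, let $b$ be the unique positive number different from $a_2$ with $\Gamma(b)=\Gamma(a_2)$. For $a_2=a_0$, let $b=a_0$. Define
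\begin{equation}
\kappa=a_2-b,\qquad c=a_1-\kappa.
\label{conj}
\end{equation}
As $a_2$ grows, $b$ decreases strictly and $\kappa$ increases strictly. Both $\kappa$ and $-\psi(b)$ have the sign of $a_2-a_0$. For instance, $a_2=1$ gives $b=2$, and $a_2=2$ gives $b=1$.

The proofs use the logarithmic scale. Write $Y_a$ for the logarithm of an $\mbox{Inv-Ga}(a,1)$ variable. It has the log-concave density $q_a(x)=\exp(-ax-e^{-x})/\Gamma(a)$, and $\E(e^{sY_a})=\Gamma(a-s)/\Gamma(a)$ for $s<a$. Its first three cumulants are $-\psi(a)$, $\psi'(a)$ and $-\psi''(a)$. Recall also that convolutions of log-concave densities are log-concave, as are their left and right tail integrals \citep{ibr,kar}.

\begin{prop}
\label{lc}
The density $g_h$ of $\log(V\theta_h)$ is positive and smooth, and $(\log g_h)'$ decreases strictly from $\beta$ to $-\alpha_h$, where $\alpha_1=\min(a_1,\alpha)$ and $\alpha_h=\min(a_1,a_2,\alpha)$ for $h\ge2$.
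\end{prop}

\begin{pf}
Write $\log(V\theta_h)=Y_{a_1}+R$, with $R$ independent of $Y_{a_1}$. Then $g_h$ is log-concave, and
\[
g_h(x)=e^{-a_1x}\,\E\{\exp(a_1R-e^Re^{-x})\}/\Gamma(a_1).
\]
The expectation is a Laplace transform, finite on $(0,\infty)$, evaluated at $e^{-x}$. Hence $g_h$ is positive and real analytic. The function $(\log g_h)'$ is nonincreasing, analytic and not constant, so it decreases strictly. If its limits at $-\infty$ and $+\infty$ are $l_-$ and $l_+$, then the set of $s$ with $\int e^{sx}g_h(x)\dd x<\infty$ has interior $(-l_-,-l_+)$. By independence, this interior is $(-\beta,\alpha_h)$. \qed
\end{pf}

\section{Crossing points and shrinkage in the multiplicative inverse gamma prior}
\label{sec3}

The first step is to show that the values of $\theta$ with $F_{h+1}(\theta)>F_h(\theta)$ form an interval starting at zero. The argument is an instance of the variation diminishing property of log-concave kernels \citep{kar}. It writes a difference of distribution functions as a convolution, as is also done in the study of dominance under independent noise \citep{pom}.

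\begin{thm}
\label{cross}
For all $a_1,a_2>0$ and $h\ge1$, there is a $\xi_h\in[0,\infty]$ such that
\[
F_{h+1}(\theta)>F_h(\theta)\ \mbox{ for }0<\theta<\xi_h,\qquad F_{h+1}(\theta)<F_h(\theta)\ \mbox{ for }\theta>\xi_h.
\]
Moreover, $\xi_h=\infty$ if and only if $\kappa\ge\min(a_1,\alpha)$, and $\xi_h=0$ if and only if $\kappa\le-\beta$. The ratio $F_{h+1}/F_h$ decreases strictly on $(0,\xi_h)$. In all cases, its limit as $\theta\to0^+$ is $\Gamma(a_2+\beta)/\Gamma(a_2)$, read as $+\infty$ when $\beta=\infty$.
\end{thm}

\begin{pf}
Let $D(y)=\pr(Y_{a_2}\le y)-1(y\ge0)$, which is positive for $y<0$ and negative for $y>0$. By Fubini's theorem,
\begin{equation}
J(s)=\int_{-\infty}^{\infty} e^{sy}D(y)\dd y=\frac{1-\Gamma(a_2-s)/\Gamma(a_2)}{s},\qquad s<a_2,
\label{J}
\end{equation}
with $J(0)=\psi(a_2)$, while $J(s)=-\infty$ for $s\ge a_2$. Since $yD(y)<0$ for $y\ne0$, the function $J$ decreases strictly on $(-\infty,a_2)$. Its only zero is $\kappa$.

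For $r\ge1$, define
\[
H_r(x)=\frac{F_{h+1}(e^x)-rF_h(e^x)}{g_h(x)}=\int_{-\infty}^{\infty}\{\pr(Y_{a_2}\le y)-r1(y\ge0)\}\frac{g_h(x-y)}{g_h(x)}\dd y.
\]
By Proposition \ref{lc}, the ratio $g_h(x-y)/g_h(x)$ increases strictly in $x$ when $y>0$, and decreases strictly when $y<0$. The term in braces is negative in the first case and positive in the second. Hence $H_r$ decreases strictly, and the case $r=1$ gives the existence of $\xi_h$. If $\theta<\xi_h$ and $r=F_{h+1}(\theta)/F_h(\theta)$, then $H_r(\log\theta)=0$, so $F_{h+1}/F_h>r$ on $(0,\theta)$. This proves that the ratio decreases strictly on $(0,\xi_h)$.

Next, $g_h(x-y)/g_h(x)$ tends to $e^{\alpha_hy}$ as $x\to+\infty$, and to $e^{-\beta y}$ as $x\to-\infty$. Monotone convergence, applied separately on $y<0$ and $y>0$, gives $H_1(+\infty)=J(\alpha_h)$ and $H_1(-\infty)=J(-\beta)$, where the latter is $+\infty$ if $\beta=\infty$. Therefore $\xi_h=0$ exactly when $-\beta\ge\kappa$, and $\xi_h=\infty$ exactly when $\alpha_h\le\kappa$. As $\kappa<a_2$, the last condition is equivalent to $\min(a_1,\alpha)\le\kappa$.

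In the same way, $g_{h+1}(x)/g_h(x)=\E\{g_h(x-Y_{a_2})/g_h(x)\}$ tends to $\Gamma(a_2+\beta)/\Gamma(a_2)$ as $x\to-\infty$. L'H\^opital's rule gives the limit of $F_{h+1}/F_h$. \qed
\end{pf}

For $V=1$, the limit in \eqref{old} is thus always infinite, and the condition $\kappa\ge a_1$ is the same as \eqref{global}. It remains to locate $\xi_h$ when it is positive and finite, that is, when
\begin{equation}
-\beta<\kappa<\min(a_1,\alpha).
\label{inner}
\end{equation}
In this case $c>0$. The main idea is that an exponential tilt by $\kappa$, the change of measure familiar from Cram\'er--Lundberg ruin theory, turns the crossing point into the mode of a sum of independent variables. Define
\begin{equation}
z(x)=\frac1A\int_{-\infty}^x e^{\kappa y}D(y)\dd y,\qquad L(s)=\log\frac{\Gamma(b-s)}{\Gamma(b)},
\label{z}
\end{equation}
where $A$ is chosen so that $z$ integrates to one.

\begin{lem}
\label{mode}
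The function $z$ is a positive, Lipschitz and log-concave density. If $Z$ has density $z$, then
\begin{equation}
\E(e^{sZ})=\frac{e^{L(s)}-1}{A\,s(s+\kappa)},\qquad s<b,
\label{mgf}
\end{equation}
with removable singularities filled in by continuity. Under \eqref{inner}, $\log\xi_h$ is the unique mode of the density $f_h$ of
\begin{equation}
S_h=U+Y_c+\sum_{l=2}^hY_b^{(l)}+Z,
\label{S}
\end{equation}
and $f_h'$ is positive to the left of this point and negative to its right. Here the summands are independent, the $Y_b^{(l)}$ are copies of $Y_b$, and $\pr(U\in\mathrm dx)=e^{\kappa x}\pr(\log V\in\mathrm dx)/\E(V^\kappa)$.
\end{lem}

\begin{pf}
Since $J(\kappa)=0$, the integral in \eqref{z} equals
\begin{equation}
\int_{-\infty}^xe^{\kappa y}\pr(Y_{a_2}\le y)\dd y\ \mbox{ for }x\le0,\qquad \int_x^{\infty}e^{\kappa y}\pr(Y_{a_2}>y)\dd y\ \mbox{ for }x\ge0.
\label{halves}
\end{equation}
It is positive, has a bounded derivative, is $O(e^{-bx})$ at $+\infty$, and decays faster than any exponential at $-\infty$. Thus $0<A<\infty$. Each expression in \eqref{halves} is a tail integral of a log-concave function, so $z$ is log-concave on each half-line. It increases on the left one and decreases on the right one, and is therefore log-concave on the whole line. Integration by parts gives $\E(e^{sZ})=-J(\kappa+s)/(As)$, which is \eqref{mgf} by \eqref{J}.

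Tilting by $e^{\kappa x}$ commutes with convolution and turns $q_a$ into $q_{a-\kappa}$. Hence $g_h^*(x)=e^{\kappa x}g_h(x)/\E\{(V\theta_h)^\kappa\}$ is the density of $S_h-Z$. It follows that
\[
e^{\kappa x}\{F_{h+1}(e^x)-F_h(e^x)\}=\int_{-\infty}^\infty e^{\kappa y}D(y)\,e^{\kappa(x-y)}g_h(x-y)\dd y=A\,\E\{(V\theta_h)^\kappa\}\,(z'*g_h^*)(x).
\]
Since $z'*g_h^*=f_h'$, Theorem \ref{cross} completes the proof. \qed
\end{pf}

In the six settings examined by \citet{dur}, the neighborhoods became larger with $a_2$ and smaller with $a_1$. Lemma \ref{mode} leads to a proof that this is always the case.

\begin{thm}
\label{mono}
On the region \eqref{inner}, each $\xi_h$ is strictly decreasing in $a_1$ and strictly increasing in $a_2$.
\end{thm}

\begin{pf}
Say that a density moves up if the ratio of the new density to the old one is nondecreasing on their common support. The first step is to show that $z$ moves up when $a_2$ increases. Fix $x\ne0$, and let
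\[
I(a)=\int_{\{v:\,xv>0\}}e^{-av}\exp(-e^{-x-v})\dd v,\qquad a>0.
\]
Let $R_a$ have density proportional to the integrand on this half-line. Then $R_{a_2}$ is distributed as $Y_{a_2}-x$, conditioned on $Y_{a_2}>x$ if $x>0$, and on $Y_{a_2}\le x$ if $x<0$. In both cases, \eqref{halves} and Fubini's theorem give
\begin{equation}
-\frac{z(x)}{z'(x)}=\E\left(\int_0^{R_{a_2}}e^{\kappa v}\dd v\right)=-\frac{I[a_2,b]}{I(a_2)}=I(b)\,(1/I)[a_2,b],
\label{score}
\end{equation}
where $I[a,b]=\{I(a)-I(b)\}/(a-b)$ denotes a divided difference, read as a derivative when $a=b$.

The function $I$ is convex. So is $1/I$. Indeed, the survival function $Q$ of $|R_a|$ is log-concave with $Q(0)=1$, so that $Q(u+v)\le Q(u)Q(v)$. Integrating over $u,v>0$ gives the classical inequality $\E(R_a^2)\le2\{\E(R_a)\}^2$. This reads $II''\le2(I')^2$, or $(1/I)''\ge0$.

Regard \eqref{score} for a moment as a function of two free variables $a_2$ and $b$. Its third expression is nonincreasing in $b$, and its fourth is nondecreasing in $a_2$. Since $b$ decreases as $a_2$ grows, $-z(x)/z'(x)$ is nondecreasing in $a_2$. It always has the sign of $x$, so $z'(x)/z(x)$ is also nondecreasing in $a_2$. This holds for all $x\ne0$, and hence $z$ moves up.

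The other summands in \eqref{S} are simpler. When $a_2$ increases, $\kappa$ increases while $b$ and $c$ decrease, so the densities of $U$, $Y_c$ and $Y_b$ move up. If $V=1$, then $U=0$ and can be dropped. When $a_1$ decreases, only $q_c$ changes, and it moves up. In both cases the density ratio for $Y_c$ is strictly increasing on the whole line.

Now change the summands one at a time. Let $q$ be the density of the summand being changed, and $g$ the density of the sum of the others. That sum contains $Z$ or $Y_c$, so $g$ is positive, Lipschitz and log-concave. Then
\[
\frac{(q*g)'(x)}{(q*g)(x)}=\frac{\int(\log g)'(x-y)\,q(y)g(x-y)\dd y}{\int q(y)g(x-y)\dd y}
\]
is the mean of a nondecreasing and nonconstant function of $y$. When $q$ moves up, so does the density proportional to $q(y)g(x-y)$. By Chebyshev's covariance inequality the mean does not decrease, and it increases strictly at the step that changes $Y_c$. Hence $(\log f_h)'(x)$ increases strictly at every $x$, and its zero $\log\xi_h$ moves strictly to the right. \qed
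\end{pf}

Representation \eqref{S} also determines how $\xi_h$ depends on the column index. For sums of independent and identically distributed variables, the limiting difference between mode and mean is due to \citet{hald} and \citet{hall}. The next proof adapts that calculation to \eqref{S}.

\begin{thm}
\label{asym}
Under \eqref{inner}, as $h\to\infty$,
\begin{equation}
\log\xi_h=\frac{\E(V^\kappa\log V)}{\E(V^\kappa)}-\psi(c)-\Big(h-\frac12\Big)\psi(b)+C+O(h^{-1}),
\label{expansion}
\end{equation}
where
\[
C=\frac{\psi''(b)}{2\psi'(b)}-\frac{\psi'(b)}{2\psi(b)}-\frac1\kappa\ \mbox{ if }a_2\ne a_0,\qquad C=\frac{\psi''(a_0)}{6\psi'(a_0)}\ \mbox{ if }a_2=a_0.
\]
\end{thm}

\begin{pf}
Put $n=h-1$, $\sigma^2=\psi'(b)$ and $\gamma=-\psi''(b)$, and let $\varphi_n$ be the characteristic function of $S_h-\E(S_h)$. Its modulus is at most $|\Gamma(c-it)/\Gamma(c)|\,|\Gamma(b-it)/\Gamma(b)|^n$, and the first factor decays exponentially in $|t|$. By Fourier inversion,
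\[
f_h'\{\E(S_h)+x\}=\frac1\pi\int_0^\infty t\,\mathrm{Im}\{e^{-itx}\varphi_n(t)\}\dd t.
\]
For fixed $\varepsilon>0$, the part with $t>\varepsilon$ is exponentially small in $n$, because $\sup_{t>\varepsilon}|\Gamma(b-it)/\Gamma(b)|<1$.

Every summand in \eqref{S} has a moment generating function that is finite near zero. For $\varepsilon$ small enough and $0\le t\le\varepsilon$, the cumulant expansion therefore gives $|\varphi_n(t)|\le e^{-n\sigma^2t^2/4}$ and
\[
|\varphi_n(t)|=e^{-n\sigma^2t^2/2}+O\{(t^2+nt^4)e^{-n\sigma^2t^2/4}\},\qquad \arg\varphi_n(t)=-n\gamma t^3/6+O(t^3+nt^5),
\]
where the argument is chosen continuously. As $|\sin u-u|\le|u|^3/6$, uniformly for $x$ in a bounded set,
\[
\sin\{\arg\varphi_n(t)-tx\}=-tx-n\gamma t^3/6+O(t^3+nt^5+n^3t^9).
\]
Thus the integrand is $-(xt^2+n\gamma t^4/6)e^{-n\sigma^2t^2/2}$, up to an error of order $(t^4+nt^6+n^2t^8+n^3t^{10})e^{-n\sigma^2t^2/4}$. The error integrates to $O(n^{-5/2})$, and so
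\[
f_h'\{\E(S_h)+x\}=-\frac{1}{\sqrt{2\pi}\,(n\sigma^2)^{3/2}}\left\{x+\frac{\gamma}{2\sigma^2}+O(n^{-1})\right\}.
\]
The derivative changes sign within $O(n^{-1})$ of $x=-\gamma/(2\sigma^2)$. By Lemma \ref{mode},
\[
\log\xi_h=\E(U)-\psi(c)-(h-1)\psi(b)+\E(Z)+\frac{\psi''(b)}{2\psi'(b)}+O(h^{-1}).
\]
Finally, expanding \eqref{mgf} at $s=0$ gives $\E(Z)=-\psi(b)/2-\psi'(b)/\{2\psi(b)\}-1/\kappa$ when $\kappa\ne0$, and $\E(Z)=-\psi''(a_0)/\{3\psi'(a_0)\}$ when $\kappa=0$. This yields \eqref{expansion}. \qed
\end{pf}

The crossing points thus change geometrically, with $\xi_{h+1}/\xi_h\to e^{-\psi(b)}$. This differs from the factor $e^{-\psi(a_2)}$ that governs the typical size of $\theta_h$. For $a_2\neq a_0$, the two factors lie on opposite sides of one.

An explicit neighborhood requires bounds that hold for every $h$. They rest on the next lemma. Its proof uses the integral equation satisfied by self-decomposable densities, a standard tool for locating their modes \citep{sy}.

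\begin{lem}
\label{meanmode}
Let a distribution have an exponentially decaying characteristic function of the form
\[
\varphi(t)=\exp\left\{it\mu+\int_0^\infty(e^{itu}-1-itu)\frac{\ell(u)}{u}\dd u\right\},
\]
where $\ell\ge0$, $\int_0^\infty u\ell(u)\dd u<\infty$, and $e^{\eta u}\ell(u)$ is nonincreasing for some $\eta>0$. Then its density $f$ is unimodal, with mode in $[\mu-1/\eta,\mu]$.
\end{lem}

\begin{pf}
Since $\ell$ is nonincreasing, the distribution is self-decomposable \citep[Corollary 15.11]{sato}, and every self-decomposable distribution on the line is unimodal \citep{yam}. The density is smooth with bounded derivatives, by the decay of $\varphi$. Let $m$ be a mode. Fourier inversion of $\varphi'(t)=i\varphi(t)\{\mu+\int_0^\infty(e^{itu}-1)\ell(u)\dd u\}$ gives
\begin{equation}
(x-\mu)f(x)=\int_0^\infty\{f(x-u)-f(x)\}\ell(u)\dd u.
\label{inteq}
\end{equation}
Put $K(u)=\int_u^\infty\ell(v)\dd v$. Evaluating \eqref{inteq} and its derivative at $x=m$, where $f'(m)=0$, yields
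\[
(\mu-m)f(m)=\int_0^\infty f'(m-u)K(u)\dd u,\qquad f(m)=\int_0^\infty f'(m-u)\ell(u)\dd u.
\]
Here $f'(m-u)\ge0$ by unimodality, and $0\le K\le\ell/\eta$ by assumption. As $f(m)>0$, it follows that $0\le\mu-m\le1/\eta$. \qed
\end{pf}

\begin{thm}
\label{bounds}
Let $V=1$ and $\kappa<a_1$. Then, for every $h\ge1$,
\begin{equation}
-\frac{1}{\min(b,c)}-\frac{|\psi(b)|}{2}\ \le\ \log\xi_h+\psi(c)+\Big(h-\frac12\Big)\psi(b)\ \le\ \frac1b+\frac{|\psi(b)|}{2}.
\label{twosided}
\end{equation}
\end{thm}

\begin{pf}
The aim is to write the law of $S_h$ as a mixture of distributions covered by Lemma \ref{meanmode}. For $x>0$,
\begin{equation}
\log\frac{\Gamma(x)}{\Gamma(b)}=\int_0^\infty\frac{(x-a_2)(x-b)\,\lceil y\rceil}{(a_2+y)(b+y)(x+y)}\dd y.
\label{stieltjes}
\end{equation}
Indeed, the second derivative of the right side is $\int_0^\infty2\lceil y\rceil(x+y)^{-3}\dd y=\sum_{j\ge0}(x+j)^{-2}=\psi'(x)$. Both sides vanish at $a_2$ and at $b$, with a double zero if $a_2=b$, so they agree.

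Setting $x=b-s$ in \eqref{stieltjes} gives
\[
\frac{L(s)}{A\,s(s+\kappa)}=\int_b^\infty\frac{\rho}{\rho-s}\,\Pi(\mathrm d\rho),\qquad \Pi(\mathrm d\rho)=\frac{\lceil\rho-b\rceil}{A\,\rho^2(\rho+\kappa)}\dd\rho.
\]
Since $e^L-1=L\int_0^1e^{vL}\dd v$, equations \eqref{mgf} and \eqref{S} imply
\begin{equation}
\E(e^{sS_h})=\int_{h-1}^h\int_b^\infty\frac{\Gamma(c-s)}{\Gamma(c)}\,e^{rL(s)}\,\frac{\rho}{\rho-s}\,\Pi(\mathrm d\rho)\dd r,\qquad s<\min(b,c).
\label{mixture}
\end{equation}
The case $s=0$ shows that $\Pi$ is a probability measure.

Integrating $\psi'(x)=\int_0^\infty ue^{-xu}(1-e^{-u})^{-1}\dd u$ twice gives Malmst\'en's formula
\[
\log\frac{\Gamma(a-s)}{\Gamma(a)}=-s\psi(a)+\int_0^\infty(e^{su}-1-su)\frac{e^{-au}}{u(1-e^{-u})}\dd u,\qquad \mathrm{Re}(s)<a.
\]
The factor $\rho/(\rho-s)$ corresponds to an exponential variable, with mean $1/\rho$ and L\'evy density $e^{-\rho u}/u$. Hence the integrand of \eqref{mixture} is the moment generating function of a distribution as in Lemma \ref{meanmode}, with
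\[
\mu=-\psi(c)-r\psi(b)+\frac1\rho,\qquad \ell(u)=\frac{e^{-cu}+re^{-bu}}{1-e^{-u}}+e^{-\rho u},\qquad \eta=\min(b,c).
\]
Its characteristic function decays exponentially because of the factor $\Gamma(c-it)$.

Since $|r-(h-1/2)|\le1/2$ and $0<1/\rho\le1/b$, the modes of all these distributions lie in the interval that \eqref{twosided} asserts for $\log\xi_h$. Their mixture $f_h$ is then nondecreasing to the left of this interval and nonincreasing to its right. By Lemma \ref{mode}, the interval contains $\log\xi_h$. \qed
\end{pf}

These results combine into the main statement, which replaces the limit \eqref{old} by an order on a fixed interval, valid for all the columns at once.

\begin{thm}
\label{main}
For every $a_1>0$, the following two statements are equivalent.
\begin{enumerate}
\item[(i)] There is a $\bar\theta>0$ such that $F_1(\theta)<F_2(\theta)<F_3(\theta)<\cdots$ for all $\theta\in(0,\bar\theta]$.
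\item[(ii)] $a_2\ge a_0$.
\end{enumerate}
For the column variances, $V=1$, one can take
\begin{equation}
\bar\theta=1/\max(a_1+1,\,2a_1)
\label{explicit}
\end{equation}
for every $a_2\ge a_0$. If $a_2<a_0$, then for each $V$ and $\theta>0$ the sequence $F_h(\theta)$ is eventually strictly decreasing.
\end{thm}

\begin{pf}
Let $a_2<a_0$, so that $\kappa<0$ and $\psi(b)>0$. Either all the $\xi_h$ vanish, or \eqref{inner} holds and $\xi_h\to0$ by Theorem \ref{asym}. In both cases Theorem \ref{cross} gives the last assertion, and (i) fails.

Let $a_2\ge a_0$, so that $\kappa\ge0$ and $\psi(b)\le0$. Either all the $\xi_h$ are infinite, or \eqref{inner} holds. In the latter case each $\xi_h$ is positive, and by Theorem \ref{asym} the sequence tends to infinity or to a positive limit. Hence $\inf_h\xi_h>0$, which gives (i).

Finally, take $V=1$. By Theorems \ref{cross} and \ref{mono}, it suffices to prove \eqref{explicit} for $a_2=a_0$. Then $b=a_0$, $c=a_1$ and $\psi(b)=0$, so \eqref{twosided} gives
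\[
\log\xi_h\ge-\psi(a_1)-1/\min(a_1,a_0),\qquad h\ge1.
\]
Recall that $\psi(x)<\log x$. If $a_1\le a_0$, the right side is $-\psi(a_1+1)>-\log(a_1+1)$. If $a_1>a_0$, it exceeds $-\log(2a_1)$, because $1/a_0<0.685<\log2$. \qed
\end{pf}

For fixed $a_2$, the upper bound in \eqref{twosided} shows that the order $1/a_1$ in \eqref{explicit} cannot be improved as $a_1\to\infty$. The constant $a_0$ has a known role in the law of large numbers: $\theta_h\to0$ almost surely when $\psi(a_2)>0$ \citep[e.g.][]{bb}, and $\theta_h\to\infty$ when $\psi(a_2)<0$. This explains why (ii) is necessary, but it gives no monotonicity in $h$. Note also that (i) holds at $a_2=a_0$, although $F_h(\theta)\to1/2$ there by the central limit theorem.

It remains to consider the loadings, which are the quantities that the prior is meant to shrink. Fix $d\le p$ and let $\lambda_h=(\lambda_{1h},\ldots,\lambda_{dh})$. Call a Borel set star-shaped if it contains the segment from the origin to each of its points. Balls of any norm centered at the origin are examples. The value $\upsilon=\infty$ stands for $\phi_{jh}=1$.

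\begin{prop}
\label{load}
For each $h\ge1$:
\begin{enumerate}
\item[(i)] $\pr(\lambda_{h+1}\in B)\ge\pr(\lambda_h\in B)$ for all star-shaped $B$ if and only if $\kappa\ge\min(a_1,d\upsilon/2)$;
\item[(ii)] $\pr(\lambda_{h+1}\in B)\le\pr(\lambda_h\in B)$ for all star-shaped $B$ if and only if $\Gamma(a_2+d/2)\le\Gamma(a_2)$.
\end{enumerate}
For a single loading, Theorems \ref{cross}--\ref{asym} and the equivalence in Theorem \ref{main} apply to $F_h(\theta)=\pr(\lambda_{jh}^2\le\theta)$, with $\alpha=\upsilon/2$ and $\beta=1/2$.
\end{prop}

\begin{pf}
By \eqref{prior}, $\lambda_h$ is distributed as $\theta_h^{1/2}T$, where $T$ is independent of $\theta_h$ and has independent Student entries with $\upsilon$ degrees of freedom. Let $V=\|T\|^2$. Given the direction $T/\|T\|=w$, the density of $\log V$ is proportional to
\[
e^{dx/2}\prod_{j=1}^d(1+w_j^2e^x/\upsilon)^{-(\upsilon+1)/2},
\]
or to $\exp(dx/2-e^x/2)$ when $\upsilon=\infty$. This density is log-concave. Almost surely no $w_j$ vanishes, and then $\alpha=d\upsilon/2$ and $\beta=d/2$. The case $d=1$ gives the last assertion.

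By \eqref{J}, the condition in (ii) is equivalent to $J(-d/2)\le0$, that is, to $\kappa\le-d/2$. A star-shaped set meets each ray in an interval starting at the origin. Applying Theorem \ref{cross} conditionally on $w$, and then integrating, shows that both conditions are sufficient.

If the condition in (i) fails, the conditional crossing point is finite for almost every $w$. Hence there is a rational $\theta>0$ such that the set $W$ of directions with $F_{h+1}(\theta\mid w)<F_h(\theta\mid w)$ has positive probability. The star-shaped set $B=\{rw:w\in W,\ 0\le r\le\theta^{1/2}\}$ violates the inequality in (i). If the condition in (ii) fails, the conditional crossing points are positive, and the same construction applies with the inequality reversed. \qed
\end{pf}

Thus \eqref{old} does not carry over to the loadings. When $\Gamma(a_2+1/2)\le\Gamma(a_2)$, which holds for $a_2$ up to about $1.22$, the probability $\pr(|\lambda_{jh}|\le\varepsilon)$ decreases strictly in $h$ for every $\varepsilon>0$ and every $a_1$. Since $\Gamma(1.6)\approx0.894$ and $\Gamma(1.1)\approx0.951$, this accounts for the growing interquartile ranges in Table 1 of \citet{dur}, where $a_2=1.1$.

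\section{Numerical study}

Table \ref{tab} compares the theory for $V=1$ with the Monte Carlo crossing points in Table 2 of \citet{dur}. In three of the six settings the simulation found no crossing below $100$. These three satisfy \eqref{global}, so no crossing exists. The setting $(a_1,a_2)=(1,2)$ lies exactly on the boundary of that region.

For the other three settings, formula \eqref{expansion} without its remainder gives $\xi_h\approx0.7502\times0.6552^h$ at $(1,1)$, $\xi_h\approx0.4550\times0.6552^h$ at $(2,1)$, and $\xi_h\approx0.9829\times1.7811^h$ at $(2,2)$. No constant is fitted. The values are close to the simulated ones already for the first columns.

\begin{table}[ht]
\centering
\begin{tabular}{llcccc}
\hline
$(a_1,a_2)$ & & $\xi_1$ & $\xi_2$ & $\xi_3$ & $\xi_4$\\
\hline
$(1,1)$ & Formula \eqref{expansion} & 0.49 & 0.32 & 0.21 & 0.14\\
 & Monte Carlo & 0.52 & 0.33 & 0.22 & 0.14\\
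$(2,1)$ & Formula \eqref{expansion} & 0.30 & 0.20 & 0.13 & 0.08\\
 & Monte Carlo & 0.33 & 0.21 & 0.13 & 0.09\\
$(2,2)$ & Formula \eqref{expansion} & 1.75 & 3.12 & 5.55 & 9.89\\
 & Monte Carlo & 1.79 & 3.18 & 5.67 & 9.90\\
$(1,2)$, $(1,3)$, $(2,3)$ & Theorem \ref{cross} & $\infty$ & $\infty$ & $\infty$ & $\infty$\\
 & Monte Carlo & $>100$ & $>100$ & $>100$ & $>100$\\
\hline
\end{tabular}
\caption{Crossing points for the column variances. The Monte Carlo values are those reported by \citet{dur}.}
\label{tab}
\end{table}

\section{Discussion}

For the column variances, the hyperparameters fall into three regimes. If $a_2<a_0$, the neighborhood on which the first $k$ variances are ordered shrinks to zero geometrically in $k$. If $a_2\ge a_0$ and \eqref{global} fails, the whole sequence is ordered on a bounded interval, which reaches at least \eqref{explicit}. If \eqref{global} holds, the order is global. A simple sufficient condition for the last regime is $a_2\ge\max(2,a_1+1)$, since then $b\le1$ and $\kappa\ge a_1$. Because \eqref{explicit} does not depend on $a_2$, it also remains valid under any hyperprior for $a_2$ supported on $[a_0,\infty)$.

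Theorem \ref{asym} shows that, under \eqref{inner} and for $a_2\ne a_0$, the crossing points are monotone in $h$ from some index on. It does not establish when they are monotone from the first column, as they are in Table \ref{tab}. Hyperpriors that charge both sides of $a_0$, and the effect of the three regimes on the posterior distribution, also remain to be studied.

\end{document}
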